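\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Collapse of Self-Supervised Anchor Graphs via Projective Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The clustering model AnchorGAE rebuilds a $k$-sparse graph between samples and anchors from its own embedding. The collapse theorem of Zhang, Shi, Zhang and Li states that, after training to reconstruction error $\eps$, the rebuilt weights are within $\mathcal O(\log^{-1/2}(1/\eps))$ of $1/k$. Its proof uses a bound $M$ on the squared lengths of the edges. Under the same hypotheses, we determine the worst-case outcome of the update. If $\eps<1/(k(1+e^{8M}))$, the limiting deviation from $1/k$ is exactly zero, and the anchors merge in groups of $k$. After $t$ iterations the deviation is at most $2\rho^t/k$, where $\rho<1$ is explicit and $\rho\sim 2M/\log(1/\eps)$. The exponent $t$ and the leading constant of $\rho$ are optimal. The threshold is exact for every $k\ge2$ and $M>0$: collapse can fail at the threshold, and for any larger error a sample can keep all its weight on a single anchor forever. We also prove that one well-reconstructed sample per anchor already forces collapse, with $24M$ in place of $8M$, and that this constant is optimal too. The main tool is a global contraction estimate for the anchor update in Hilbert's projective metric.
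\end{abstract}
\begin{IEEEkeywords}
Graph Auto-Encoder, Anchors, Collapse, Hilbert's Projective Metric, Self-Supervised Learning.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Graph-based clustering of vector data begins with the construction of a graph. The adaptive-neighbor rule \cite{CAN} supplies sparse weights in closed form, and a small set of anchors \cite{LargeGraph} makes the cost linear in the number of samples. AdaGAE \cite{AdaGAE} and its anchor-based successor AnchorGAE \cite{AnchorGAE} train a graph auto-encoder \cite{GAE} on such a graph and then recompute the graph from the learned embedding.

This feedback can destroy the information in the weights. Suppose that the decoder reproduces a $k$-sparse graph with entrywise error $\eps$. One recomputation of the weights then gives values within $\mathcal O(1/\log(1/\eps))$ of $1/k$ \cite{AdaGAE}. In AnchorGAE, weights and anchors are updated alternately until convergence, and Theorem~1 of \cite{AnchorGAE} gives the weaker bound $\mathcal O(\log^{-1/2}(1/\eps))$ for the result. To our knowledge, these are the best available estimates. They leave open whether moving the anchors weakens the collapse or strengthens it.

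Two obstacles stand in the way of a precise answer. First, \textbf{the objective changes at every iteration}, because each sample resets its regularization parameter from its distance to the $(k+1)$-st nearest anchor. Second, \textbf{the problem is not local}: near the critical error, a sample can be almost as close to other anchors as to its own, so its weights can be very sensitive to their positions.

This paper asks \textit{at which reconstruction error the update collapses, to what, and how fast}. The contributions are the following, where $M$ bounds the squared edge lengths as in \cite{AnchorGAE}.
\begin{itemize}
\item For $\eps<1/(k(1+e^{8M}))$, we replace the bound $\mathcal O(\log^{-1/2}(1/\eps))$ by $0$ at convergence, and by $\frac2k\big((2+o(1))M/\log(1/\eps)\big)^t$ after $t$ iterations. The estimates do not depend on the numbers of samples and anchors, the dimension, or the smallest edge weight (Theorem~\ref{thm:main}).
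\item We weaken the hypothesis from accuracy on all samples to accuracy on one sample per anchor. This gives a criterion in terms of the training loss (Theorem~\ref{thm:one}).
\item We show that both thresholds are optimal, as is the asymptotic rate. At the first threshold, the worst limiting deviation jumps from $0$ to the largest possible value, $1-1/k$ (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Preliminary and Related Work}
This section fixes the model and reviews the results closest to ours.

\subsection{Preliminary}
Let $\bm z_1,\dots,\bm z_n\in\mathbb R^d$ be the embedded samples and $\bm c^{(0)}_1,\dots,\bm c^{(0)}_m\in\mathbb R^d$ the embedded anchors after training. Norms are Euclidean, $(x)_+=\max(x,0)$, and $2\le k<m$. The training target is a row-stochastic matrix $(p_{ij})$ whose $i$-th row has a support $S_i$ of size $k$. Sample $i$ is \emph{connected} to the anchors in $S_i$. Every anchor is connected to some sample, as the degree normalization of the model requires.

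Write $d^{(t)}_{ij}=\|\bm z_i-\bm c_j^{(t)}\|^2$. The decoder and its errors on sample $i$ are
\[
q_{ij}=\frac{\exp(-d^{(0)}_{ij})}{\sum_{l}\exp(-d^{(0)}_{il})},\qquad
\eps_i=\max_j|q_{ij}-p_{ij}|,\qquad
\KL_i=\sum_{j\in S_i}p_{ij}\log\frac{p_{ij}}{q_{ij}}.
\]
The cross-entropy loss of the model is $\mathcal L=\mathcal L_0+\sum_i\KL_i$, where the constant $\mathcal L_0$ is the total entropy of the target rows.

Let $Q_i^{(t)}$ be the $(k+1)$-st smallest of $d^{(t)}_{i1},\dots,d^{(t)}_{im}$, counted with multiplicity. The graph update \cite[Algorithm~1]{AnchorGAE} keeps the samples fixed and computes, for $t\ge0$,
\begin{equation}\label{eq:update}
p^{(t+1)}_{ij}=\frac{(Q_i^{(t)}-d^{(t)}_{ij})_+}{\sum_l(Q_i^{(t)}-d^{(t)}_{il})_+},\qquad
\bm c_j^{(t+1)}=\frac{\sum_ip^{(t+1)}_{ij}\bm z_i}{\sum_ip^{(t+1)}_{ij}}.
\end{equation}
Rescaling the whole embedding does not change the weights $p^{(t)}_{ij}$.

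For a weight matrix $\bm B$, let $\bm\Delta$ be the diagonal matrix of its column sums. In the next epoch, a layer with input $\bm Y$ outputs $\varphi(\bm A\bm Y\bm W)$ for samples and $\varphi(\bm A_u\bm Y\bm W)$ for anchors. Here $\varphi$ acts entrywise, $\bm W$ is trainable, and
\[
\bm A=\bm B\bm\Delta^{-1}\bm B^T,\qquad \bm A_u=\bm\Delta^{-1}\bm B^T\bm B .
\]
We write $\bm A^{(t)}$ for the matrix obtained from $\bm B=(p^{(t)}_{ij})$.

\subsection{Degeneration of Adaptive Graphs}
The weight rule in \eqref{eq:update} is due to Nie, Wang and Huang \cite{CAN}. Li, Zhang and Zhang \cite[Theorem~1]{AdaGAE} observed that an accurate softmax decoder creates a gap of order $\log(1/\eps)$ between neighbors and non-neighbors, and deduced their one-step bound. Zhang, Shi, Zhang and Li \cite{AnchorGAE} carried this argument over to anchors. Their Lemma~3 adds the observation that, when edges have bounded length, a large gap prevents supports from overlapping partially. Our Lemmas~\ref{lem:margin} and~\ref{lem:blocks} are sharp forms of these two ideas. The contraction estimate, which controls all later iterations, has no counterpart in either paper.

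\subsection{Coincident Centers and Projective Contraction}
Merging of centers is familiar in soft clustering. In deterministic annealing \cite{Rose} and fuzzy $c$-means \cite{Yu}, an eigenvalue of a covariance-type matrix decides whether coincident centers are locally stable. Recent treatments include \cite{RBF}, on the critical temperature and on sparse assignments at a prescribed temperature, and \cite{DDCL}, on the stability of coincident prototypes under different losses. These works do not treat the self-tuned rule \eqref{eq:update}, for which we need convergence from a start that may be far from the limit.

Contraction in Hilbert's projective metric goes back to Birkhoff \cite{Birkhoff}. Its invariance under diagonal scaling was used for matrix scaling by Franklin and Lorenz \cite{FL}, and we use it in the same way to remove a normalization. Bounding the contraction of a nonlinear map through its derivative, and the derivative through total variation distances, is also an established technique \cite{Nussbaum,GQ}. We prove everything we need directly.

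\section{Methodology}
We first make the hypotheses explicit. We then describe the limit of the update, weaken the reconstruction hypothesis, and state the matching lower bounds. Proofs are given in Sections~\ref{sec:examples} and~\ref{sec:proofs}.

\subsection{Revisit the Hypotheses}
The following assumption is in force throughout.
\begin{assumption}\label{ass}
For a given $M>0$, we have $d^{(0)}_{ij}\le M$ whenever $j\in S_i$.
\end{assumption}
This bound does not appear in the statement of \cite[Theorem~1]{AnchorGAE}, but enters its proof through Lemma~3 there. It cannot be dropped (Remark~\ref{rem:source}). All our thresholds are values of the decreasing function
\[
\delta(\Gamma)=\frac{1}{k(1+e^{\Gamma})}.
\]

\subsection{Where Does the Update End?}
\begin{theorem}\label{thm:main}
Suppose that $\eps_i\le\eps<\delta(8M)$ for every $i$. Put
\begin{equation}\label{eq:rho}
\Gamma=\log\Big(\frac1{k\eps}-1\Big)>8M,\qquad
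\rho=\frac{2M}{\Gamma-2\sqrt{M(\Gamma+M)}}\in(0,1).
\end{equation}
Then $k$ divides $m$. The samples and the anchors are partitioned into nonempty groups $\V_1,\dots,\V_{m/k}$ and $\U_1,\dots,\U_{m/k}$, with $S_i=\U_a$ for $i\in\V_a$. The update \eqref{eq:update} is always well defined, and the $i$-th row of every $p^{(t)}$ has support $S_i$. Let $n_a=|\V_a|$ and let $\bm\theta_a$ be the mean of the samples in $\V_a$. For all $t\ge1$, $i,i'\in\V_a$ and $j\in\U_a$,
\begin{equation}\label{eq:bounds}
\Big|p^{(t)}_{ij}-\frac1k\Big|\le\frac2k\rho^t,\qquad
\|\bm c_j^{(t)}-\bm\theta_a\|\le2\sqrt M\rho^t,\qquad
\Big|A^{(t)}_{ii'}-\frac1{n_a}\Big|\le\frac4{n_a}\rho^{2t}.
\end{equation}
\end{theorem}

For fixed $k$ and $M$, we have $\rho=(2+o(1))M/\log(1/\eps)$ as $\eps\to0$. Thus $t=1$ recovers the order of the known one-step bound, and each further iteration gains another logarithmic factor. At convergence the graph is \textbf{exactly unweighted, although $\eps$ is fixed and positive}. Once this limit is reached, neither training nor a larger sparsity separates the groups again.

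\begin{corollary}\label{cor}
Suppose that the limiting graph of Theorem~\ref{thm:main} is passed to the next epoch. For any network parameters and any sparsity schedule for which the updates are defined, each $\V_a$ and each $\U_a$ is embedded as a single point in every later epoch. In those epochs, a sparsity $k'\ge k$ gives the same update as the sparsity $k\lfloor k'/k\rfloor$.
\end{corollary}

\begin{remark}
The hypothesis of small error is restrictive, both here and in \cite{AnchorGAE}. By Theorem~\ref{thm:main}, a target that is not a disjoint union of complete bipartite graphs can be reconstructed with error $\eps<1/k$ only if some edge has squared length at least $\frac18\log(\frac1{k\eps}-1)$.
\end{remark}

\subsection{How Many Samples Must Be Reconstructed?}
Training controls a sum over samples, and may leave individual samples poorly reconstructed. Call sample $i$ \emph{$\Gamma_0$-accurate} if
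\[
\eps_i\le\delta(\Gamma_0)\quad\text{or}\quad \KL_i\le\log(1+e^{-\Gamma_0}/k).
\]

\begin{theorem}\label{thm:one}
Let $\Gamma_0>24M$, and suppose that every anchor is connected to at least one $\Gamma_0$-accurate sample. Then all conclusions of Theorem~\ref{thm:main} hold, with $\rho$ computed from
\[
\Gamma=\big(\sqrt{\Gamma_0+M}-2\sqrt M\big)^2-M>8M .
\]
In particular, they hold if every anchor is connected to at least $N\ge1$ samples and $\mathcal L-\mathcal L_0\le N\log(1+e^{-\Gamma_0}/k)$.
\end{theorem}

Hence $m/k$ accurate samples can suffice, however large $n$ is.

\subsection{Can the Bounds Be Improved?}
An \emph{instance} consists of a target and an embedding that satisfy Assumption~\ref{ass}. As in the analysis of \cite{AnchorGAE}, no particular encoder is prescribed.

\begin{theorem}\label{thm:sharp}
Fix any $k\ge2$ and $M>0$.
\begin{enumerate}
\item[(a)] There is an instance with $\max_i\eps_i=\delta(8M)$ in which an edge has weight $\frac{3}{4k-1}\le\frac6{7k}$ for all $t\ge2$.
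\item[(b)] Let $\eps>\delta(8M)$ and $\eps'>\delta(24M)$. There is an instance in which $\max_i\eps_i\le\eps$, every anchor is connected to a sample with $\eps_i\le\eps'$, and an edge has weight $1$ for all $t\ge2$.
\item[(c)] Let $0<\eps<\delta(8M)$ and $t\ge1$, and let $\Gamma$ be as in \eqref{eq:rho}. There is an instance with $\max_i\eps_i\le\eps$ and
\[
\max_{i,\ j\in S_i}\Big|p^{(t)}_{ij}-\frac1k\Big|\ge\frac1{2ekt}\Big(\frac{2M}{\Gamma+M}\Big)^t .
\]
\end{enumerate}
\end{theorem}

By (a), an error bound $\eps$ guarantees collapse \textbf{if and only if} $\eps<\delta(8M)$. By (b), no nontrivial bound on $|p^{(t)}_{ij}-1/k|$ holds above this threshold for $t\ge2$, and the constant $24$ in Theorem~\ref{thm:one} cannot be lowered. By (c), the worst deviation after $t$ iterations is $\Theta(\log^{-t}(1/\eps))$ for fixed $k,M,t$, and the best geometric rate is asymptotic to $2M/\log(1/\eps)$.

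\begin{remark}\label{rem:source}
Since $\delta(8M)\to0$ as $M\to\infty$, part (a) shows that the bound of \cite[Theorem~1]{AnchorGAE} cannot hold with constants independent of $M$. It also corrects a constant. The proof of Lemma~3 in \cite{AnchorGAE} arrives at the threshold $\mu e^{-4M}$, where $\mu$ is the minimum over rows of the $k$-th largest entry of $q$, by applying the triangle inequality to squared distances. The instance in (a) has error $\mu e^{-8M}$ and partially overlapping supports, so the exponent $4M$ is not valid.
\end{remark}

\section{Examples}\label{sec:examples}
We prove Theorem~\ref{thm:sharp} with three instances whose iterations can be followed by hand. From now on, $r=\sqrt M$. The anchors in $S_i$ are the \emph{own} anchors of sample $i$, and the others are \emph{foreign}.

\subsection{Failure at the Threshold}
In the plane, take the samples $\bm z_\pm=(\pm r,0)$ and $\bm z_0=(0,h)$, where $h^2=8M+\log k$. Place one anchor at the origin, $k-1$ anchors at each of $(\pm2r,0)$, and $k$ anchors at $\bm z_0$. Connect $\bm z_\pm$ to the origin and to the anchors at $(\pm2r,0)$, and connect $\bm z_0$ to the anchors at its own position. All target weights are $1/k$.

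Let $\beta=e^{-8M}$, and scale the softmax terms of each row so that the own anchors have term $1$. For $\bm z_\pm$, the foreign terms are $\beta$ ($k-1$ times) and $\beta/k$ ($k$ times), with sum $k\beta$. The error is therefore $\beta/(k+k\beta)=\delta(8M)$ on the support, and at most this elsewhere. For $\bm z_0$, each of the $2k-1$ foreign terms is at most $\beta/k$, so their sum is at most $k\beta$. Its error is at most $\delta(8M)$ on the support and at most $\beta/k^2\le\delta(8M)$ elsewhere.

The first iteration gives $p^{(1)}=p$. It moves the anchors at $(\pm2r,0)$ to $\bm z_\pm$ and fixes the others. The $k+1$ smallest squared distances from $\bm z_\pm$ are now $0$ ($k-1$ times), $M$ and $4M$. Its new weights are $(4,\dots,4,3)/(4k-1)$, with the same support, and the row of $\bm z_0$ is unchanged. By symmetry no anchor moves again. This proves (a).

\subsection{Maximal Failure Above the Thresholds}
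Let $N\ge7$ and $\tau=2/(N+1)\le1/4$. We use two groups on the line. The first has $N$ samples at $0$, one sample at $2$, anchor $1$ at $1+\tau$, and anchors $2,\dots,k$ at $1$. The second has $N$ samples at $4-2\tau$, one sample at $6-2\tau$, and $k$ anchors at $5$. Its sample mean is $4-\tau$. Each target row is uniform on the anchors of its group.

After multiplying all coordinates by $r/(1+2\tau)$, Assumption~\ref{ass} holds. As $N\to\infty$, the rescaled samples tend to $0,2r,4r,6r$ and the anchors to $r,5r$. The errors at the two inner positions tend to $\delta(8M)$, and those at the two outer positions tend to $\delta(24M)$. Both error conditions in (b) thus hold for large $N$.

We follow the update in the unscaled coordinates and claim that, for all $t\ge1$,
\begin{equation}\label{eq:inv}
\tau<c_1^{(t)}\le2,\qquad 0\le c_j^{(t)}<\tau\quad(2\le j\le k),\qquad c_j^{(t)}=4-\tau\quad(j>k).
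\end{equation}
Initially, own anchors are within distance $3/2$ and foreign anchors are at distance at least $9/4$, so the first iteration keeps the supports. Anchor $1$ receives weight above $1/k$ from the sample at $2$ and below $1/k$ from those at $0$. It therefore lands to the right of their mean $\tau$. The reverse holds for anchors $2,\dots,k$, and the remaining anchors move to the mean of the second group. This proves \eqref{eq:inv} for $t=1$.

Assume \eqref{eq:inv} at time $t$. For the sample at $2$, anchor $1$ is strictly nearest, and the next $k$ anchors are tied at distance $2-\tau$. By \eqref{eq:update}, this sample gives weight $1$ to anchor $1$. The samples at $0$ give positive weight exactly to anchors $1,\dots,k$, say $w\in(0,1)$ to anchor $1$. The samples of the second group are closer to $4-\tau$ than to any point of $[0,2]$, so their rows stay uniform. Hence $c_1^{(t+1)}=2/(1+Nw)\in(\tau,2)$, anchors $2,\dots,k$ move to $0$, and the others stay fixed. This proves \eqref{eq:inv} and (b).

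\subsection{Optimality of the Rate}
Put $\alpha=1/(2t)$, $\sigma=r/(1+\alpha)$, $\xi=\alpha\sigma$ and $h^2=\Gamma+M-\sigma^2$. Then $\sigma+\xi=r$ and $h^2\ge\Gamma+\xi^2$. Connect two samples $(\pm\sigma,0)$ to the two anchors $(\pm\xi,0)$ and to $k-2$ anchors at the origin. Place a third sample and its $k$ own anchors at $(0,h)$.

Recall that $\eps=\delta(\Gamma)$. A foreign entry of $q$ in either of the first two rows is at most $e^{-\Gamma-M}/(ke^{-M}+ke^{-\Gamma-M})=\eps$. In the third row it is at most $1/(k(e^{h^2}+e^{-\xi^2}))\le\eps$, because $e^{h^2}\ge e^\Gamma+\xi^2$ and $e^{-\xi^2}\ge1-\xi^2$. Obtain each target row from the row of $q$ by spreading the mass of its $k$ foreign entries evenly over its $k$ own entries. Then $\eps_i\le\eps$ for all $i$.

By Theorem~\ref{thm:main}, the supports never change. By symmetry, only two anchors move, and after $\ell$ iterations they lie at $(\pm x_\ell,0)$, with $x_0=\xi$ and $|x_\ell|\le\sigma<h$. The unnormalized weights of $(\sigma,0)$ are $h^2-x_\ell^2\pm2\sigma x_\ell$ on these two anchors and $h^2$ on those at the origin. Consequently,
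\[
x_{\ell+1}=\frac{2\sigma^2x_\ell}{h^2-x_\ell^2},\qquad\text{so}\qquad x_\ell\ge\xi\Big(\frac{2\sigma^2}{h^2}\Big)^{\ell}.
\]
Two entries of this row of $p^{(t)}$ differ by at least $4\sigma x_{t-1}/(kh^2)$. One of them differs from $1/k$ by at least
\[
\frac{2\sigma x_{t-1}}{kh^2}\ge\frac\alpha k\Big(\frac{2\sigma^2}{h^2}\Big)^t
\ge\frac{(1+\alpha)^{-2t}}{2kt}\Big(\frac{2M}{\Gamma+M}\Big)^t .
\]
Since $(1+\alpha)^{2t}\le e$, part (c) follows. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:one}}\label{sec:proofs}
For each sample, define its distance to the nearest own anchor and its margin by
\[
r_i=\min_{j\in S_i}\|\bm z_i-\bm c_j^{(0)}\|\le r,\qquad g_i=\min_{l\notin S_i}d^{(0)}_{il}-r_i^2 .
\]
Measuring the margin from the nearest own anchor removes any dependence on the smallest target weight. The first lemma is the only place where the decoder is used.

\begin{lemma}\label{lem:margin}
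If sample $i$ is $\Gamma$-accurate, then $g_i\ge\Gamma$.
\end{lemma}
\begin{proof}
We have $e^{g_i}=\max_{j\in S_i}q_{ij}/\max_{l\notin S_i}q_{il}$. Suppose that $\eps_i\le\delta(\Gamma)$. Some target entry is at least $1/k$, so the ratio is at least $(1/k-\delta(\Gamma))/\delta(\Gamma)=e^\Gamma$.

Suppose instead that $\KL_i\le\eta=\log(1+e^{-\Gamma}/k)$. Jensen's inequality gives $\sum_{j\in S_i}q_{ij}\ge e^{-\KL_i}\ge e^{-\eta}$. The ratio is then at least $(e^{-\eta}/k)/(1-e^{-\eta})=e^\Gamma$.
\end{proof}

The next lemma produces the groups.

\begin{lemma}\label{lem:blocks}
If $g_i>8M$ for every $i$, then any two supports are equal or disjoint.
\end{lemma}
\begin{proof}
Suppose that $S_i\ne S_{i'}$ intersect, so that $\|\bm z_i-\bm z_{i'}\|\le2r$. We may assume $r_{i'}\le r_i$. Let $j\in S_{i'}$ attain $r_{i'}$.

If $j\notin S_i$, then $j$ is a foreign anchor of $i$ within distance $2r+r_{i'}\le2r+r_i$. Hence $g_i\le(2r+r_i)^2-r_i^2\le8M$.

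If $j\in S_i$, then $\|\bm z_i-\bm z_{i'}\|\le r+r_{i'}$. The two supports have the same size, so there is an anchor in $S_i\setminus S_{i'}$. It lies within distance $2r+r_{i'}$ of $\bm z_{i'}$, and hence $g_{i'}\le8M$. Both cases contradict the hypothesis.
\end{proof}

We now turn to the iteration. For vectors $\bm x,\bm x'$ with positive entries, Hilbert's projective metric is
\[
d_H(\bm x,\bm x')=\max_i\log\frac{x_i'}{x_i}-\min_i\log\frac{x_i'}{x_i}.
\]
It is unchanged when both vectors are multiplied entrywise by the same positive vector. We will apply it to two \emph{columns} of $p^{(t)}$, so that the row normalization in \eqref{eq:update} cancels. What remains is the map in the following lemma.

\begin{lemma}\label{lem:contract}
Let $(\bm z_i)_{i\in V}$ be finitely many points in a ball of radius $\sqrt M$, and put $D_i=\max_{\nu\in V}\|\bm z_i-\bm z_\nu\|$. Let $s>0$ and $Q_i\ge D_i^2+s$ for all $i\in V$. For $\bm x\in\mathbb R_{>0}^V$, define
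\[
\bm c(\bm x)=\frac{\sum_\nu x_\nu\bm z_\nu}{\sum_\nu x_\nu},\qquad F(\bm x)_i=Q_i-\|\bm z_i-\bm c(\bm x)\|^2 .
\]
Then $F(\bm x)$ has positive entries, and for all $\bm x,\bm x'\in\mathbb R_{>0}^V$,
\[
d_H(F(\bm x),F(\bm x'))\le\rho\,d_H(\bm x,\bm x'),\qquad \rho=\frac{2M}{2M+s}.
\]
\end{lemma}
\begin{proof}
Positivity follows from $\|\bm z_i-\bm c(\bm x)\|\le D_i$. If all points coincide, $F$ is constant. We may therefore assume that every $D_i$ is positive.

\textit{Differentiation.} Put $\phi_\nu=\log(x'_\nu/x_\nu)$. For $\tau\in[0,1]$, let $\bm\pi$ be the probability vector proportional to $(x_\nu e^{\tau\phi_\nu})_\nu$, and let $\E$ denote expectation over $\nu\sim\bm\pi$. Suppressing $\tau$, write
\[
\bm c=\bm c(\bm\pi),\qquad \bm y_i=\bm z_i-\bm c,\qquad w_i=Q_i-\|\bm y_i\|^2,\qquad f_i(\nu)=2\langle\bm y_i,\bm y_\nu\rangle .
\]
Then $\E f_i=0$, $\frac{d}{d\tau}\bm c=\E[\phi_\nu\bm y_\nu]$ and $\frac d{d\tau}w_i=\E[\phi f_i]$. Fix $i,i'\in V$ and set
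\[
\Phi(\lambda,\lambda')=\tfrac12\E|\lambda f_i-\lambda'f_{i'}| .
\]
This function is convex and positively homogeneous. Since $f_i$ and $f_{i'}$ have mean zero, we may subtract from $\phi$ the midpoint of its range, which gives
\begin{equation}\label{eq:deriv}
\Big|\frac d{d\tau}\log\frac{w_i}{w_{i'}}\Big|
=\Big|\E\Big[\phi\Big(\frac{f_i}{w_i}-\frac{f_{i'}}{w_{i'}}\Big)\Big]\Big|
\le d_H(\bm x,\bm x')\,\Phi\Big(\frac1{w_i},\frac1{w_{i'}}\Big).
\end{equation}
We bound $\Phi$ on two rectangles and then interpolate.

\textit{First rectangle.} Let $b_i=D_i^2-\|\bm y_i\|^2$. It is positive because $\|\bm y_i\|\le(1-\pi_i)D_i$. For every $\nu$,
\[
b_i+f_i(\nu)=D_i^2-\|\bm z_i-\bm z_\nu\|^2+\|\bm y_\nu\|^2\ge0 .
\]
If $0\le\lambda\le1/b_i$ and $0\le\lambda'\le1/b_{i'}$, the functions $1+\lambda f_i$ and $1+\lambda'f_{i'}$ are thus nonnegative with mean one. Their $L^1(\bm\pi)$ distance is at most $2$, so $\Phi(\lambda,\lambda')\le1$.

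\textit{Second rectangle.} Let $0\le\kappa,\kappa'\le1/(2M)$. The points $\bm c+2M\kappa\bm y_i$ and $\bm c+2M\kappa'\bm y_{i'}$ lie in the convex hull of the $\bm z_\nu$, whose diameter is at most $2\sqrt M$. Hence $\|\kappa\bm y_i-\kappa'\bm y_{i'}\|\le1/\sqrt M$. Moreover $\E\|\bm y_\nu\|^2\le M$, since the mean squared distance to $\bm c$ is at most that to the center of the ball. By the Cauchy--Schwarz inequality,
\[
\Phi(\kappa,\kappa')=\E|\langle\kappa\bm y_i-\kappa'\bm y_{i'},\bm y_\nu\rangle|\le1 .
\]

\textit{Interpolation.} We have $w_i\ge b_i+s$ and $\rho s=2M(1-\rho)$. Convexity of $x\mapsto1/x$ gives
\[
\frac1{\rho w_i}\le\frac1{\rho b_i+(1-\rho)2M}\le\frac\rho{b_i}+\frac{1-\rho}{2M},
\]
and the same holds for $i'$. We can therefore write
\[
\Big(\frac1{\rho w_i},\frac1{\rho w_{i'}}\Big)=\rho(\lambda,\lambda')+(1-\rho)(\kappa,\kappa'),
\]
with $(\lambda,\lambda')$ in the first rectangle and $(\kappa,\kappa')$ in the second. Convexity and homogeneity yield $\Phi(1/w_i,1/w_{i'})\le\rho$. Integrating \eqref{eq:deriv} over $\tau\in[0,1]$ and maximizing over $i,i'$ proves the lemma.
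\end{proof}

With these three lemmas we can control every iteration.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eps=\delta(\Gamma)$, Lemma~\ref{lem:margin} gives
\begin{equation}\label{eq:margins}
g_i\ge\Gamma>8M\quad\text{for all }i.
\end{equation}
The rest of the proof uses only \eqref{eq:margins} and Assumption~\ref{ass}. By Lemma~\ref{lem:blocks}, the distinct supports partition the anchors into sets $\U_a$ of size $k$. Put $\V_a=\{i:S_i=\U_a\}$.

\textit{Step 1: the groups are separated.} Let $C_a$ be the convex hull of the samples in $\V_a$. It lies in the ball of radius $r$ around $\bm c_j^{(0)}$ for every $j\in\U_a$. For $i\in\V_a$ and $b\ne a$, it follows that
\[
D_i:=\max_{\nu\in\V_a}\|\bm z_i-\bm z_\nu\|\le r_i+r,\qquad
\operatorname{dist}(\bm z_i,C_b)\ge\sqrt{\Gamma+r_i^2}-r>0 .
\]
Using $r_i\le r$, we obtain
\begin{equation}\label{eq:sep}
\operatorname{dist}(\bm z_i,C_b)^2-D_i^2\ge\Gamma-2r\sqrt{\Gamma+r_i^2}-2rr_i\ge s:=\Gamma-2\sqrt{M(\Gamma+M)}-2M .
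\end{equation}
Here $s=(\sqrt{\Gamma+M}-r)^2-4M>0$, and $2M/(2M+s)$ is the number $\rho$ in \eqref{eq:rho}.

\textit{Step 2: the supports never change.} Initially, own squared distances are at most $M$ and foreign ones are at least $\Gamma$. Hence $Q_i^{(0)}\ge\Gamma$, and row $i$ of $p^{(1)}$ has support $S_i$. Suppose that $p^{(t)}$ has these supports. Then $\bm c_j^{(t)}$ is defined and lies in $C_a$ for $j\in\U_a$. By \eqref{eq:sep}, the own squared distances of sample $i$ are at most $D_i^2$ and its foreign ones are at least $D_i^2+s$. Thus $p^{(t+1)}$ has the same supports, and
\begin{equation}\label{eq:Q}
Q_i^{(t)}\ge D_i^2+s\qquad(t\ge1).
\end{equation}

\textit{Step 3: the columns contract.} Fix $a$. For $j\in\U_a$, let $\bm x_j^{(t)}=(p^{(t)}_{ij})_{i\in\V_a}$, and put $H_t=\max_{j,l\in\U_a}d_H(\bm x_j^{(t)},\bm x_l^{(t)})$. The first unnormalized weights of sample $i$ on $\U_a$ lie in $[Q_i^{(0)}-M,Q_i^{(0)}]$, so
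\begin{equation}\label{eq:first}
\Big|\log\frac{p^{(1)}_{ij}}{p^{(1)}_{il}}\Big|\le\log\frac\Gamma{\Gamma-M}\le\frac M{\Gamma-M}\le\frac\rho2 .
\end{equation}
Hence $H_1\le\rho$. For $t\ge1$, let $F_t$ be the map of Lemma~\ref{lem:contract} with $V=\V_a$ and $Q_i=Q_i^{(t)}$, which is allowed by \eqref{eq:Q}. The update reads
\[
p^{(t+1)}_{ij}=\frac{F_t(\bm x_j^{(t)})_i}{\sum_{l\in\U_a}F_t(\bm x_l^{(t)})_i}.
\]
Neither $F_t$ nor the denominator depends on $j$. The lemma gives $H_{t+1}\le\rho H_t$, and therefore $H_t\le\rho^t$.

\textit{Step 4: the rows become uniform.} Let $t\ge2$ and $j,l\in\U_a$. The affine function
\[
\bm z\mapsto\|\bm z-\bm c_l^{(t-1)}\|^2-\|\bm z-\bm c_j^{(t-1)}\|^2
\]
is nonnegative at $\bm c_j^{(t-1)}\in C_a$ and nonpositive at $\bm c_l^{(t-1)}\in C_a$. It is therefore nonnegative at some sample of $\V_a$ and nonpositive at some sample of $\V_a$. Its sign at $\bm z_i$ is that of $\log(p^{(t)}_{ij}/p^{(t)}_{il})$. As $i$ varies, these logarithms thus lie in an interval of length at most $H_t$ that contains $0$. Together with \eqref{eq:first}, this shows that $|\log(p^{(t)}_{ij}/p^{(t)}_{il})|\le\omega:=\rho^t$ for all $t\ge1$. Since the row sums to one, $e^{-\omega}\le kp^{(t)}_{ij}\le e^\omega$. The first bound in \eqref{eq:bounds} follows from $e^\omega-1\le2\omega$ for $0\le\omega\le1$.

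\textit{Step 5: anchors and convolution.} Let $\Delta_j$ be the sum of $\bm x_j^{(t)}$, and put $\bm\pi_j=\bm x_j^{(t)}/\Delta_j$. These are probability vectors at mutual projective distance at most $\omega$, so $e^{-\omega}\bm\pi_l\le\bm\pi_j\le e^\omega\bm\pi_l$ entrywise. We also have $\sum_{l\in\U_a}\Delta_l\bm\pi_l=\bm1$ and $\sum_{l\in\U_a}\Delta_l=n_a$. Averaging over $l$ with weights $\Delta_l/n_a$ gives
\[
e^{-\omega}\le n_a\pi_j(i)\le e^\omega .
\]
Hence $\bm c_j^{(t)}=e^{-\omega}\bm\theta_a+(1-e^{-\omega})\bm c'$ for some $\bm c'\in C_a$. As $C_a$ has diameter at most $2r$, the second bound follows. Finally,
\[
A^{(t)}_{ii'}-\frac1{n_a}=\sum_{j\in\U_a}\Delta_j\Big(\pi_j(i)-\frac1{n_a}\Big)\Big(\pi_j(i')-\frac1{n_a}\Big),
\]
whose absolute value is at most $(e^\omega-1)^2/n_a\le4\rho^{2t}/n_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Call a weight matrix \emph{tied} if its $(i,j)$ entry depends only on the groups of $i$ and $j$. The limiting matrix is tied. If $\bm B$ is tied, the rows of $\bm A$ agree within each $\V_a$, and the rows of $\bm A_u$ agree within each $\U_a$. The last layer then maps each group to one point. Each iteration of \eqref{eq:update}, with any sparsity, produces a tied matrix and keeps the anchors of a group together. The first claim follows by induction over epochs.

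The sorted distances from a sample consequently occur in consecutive runs of $k$ equal values. Positions $k'+1$ and $k\lfloor k'/k\rfloor+1$ belong to the same run, so the two sparsities give the same $Q_i^{(t)}$ and the same update.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Given any sample $i'$, choose a $\Gamma_0$-accurate sample $i$ that shares an anchor with it. By Lemma~\ref{lem:margin}, every foreign anchor of $i$ is at distance at least $\sqrt{\Gamma_0+r_i^2}>3r$ from $\bm z_i$. Every anchor in $S_{i'}$ is within $3r$ of $\bm z_i$. Hence $S_{i'}\subseteq S_i$, the two supports are equal, and $\|\bm z_i-\bm z_{i'}\|\le r_i+r$. For $l\notin S_{i'}$,
\[
\|\bm z_{i'}-\bm c_l^{(0)}\|\ge\sqrt{\Gamma_0+r_i^2}-r_i-r\ge\sqrt{\Gamma_0+M}-2r>3r,
\]
because $x\mapsto\sqrt{\Gamma_0+x^2}-x$ is decreasing and $\Gamma_0>24M$. Thus \eqref{eq:margins} holds with the stated $\Gamma$, and the proof of Theorem~\ref{thm:main} applies.

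For the last assertion, suppose that some anchor has no $\Gamma_0$-accurate sample. Its samples alone then contribute more than $N\log(1+e^{-\Gamma_0}/k)$ to $\mathcal L-\mathcal L_0=\sum_i\KL_i$. All terms are nonnegative, so this contradicts the bound on the loss.
\end{proof}

\section{Conclusion}
We have determined when accurate reconstruction forces the anchor update to collapse. Below the error $1/(k(1+e^{8M}))$, the update contracts the columns of the graph and ends in exactly uniform weights and coincident anchors. At and above this error, collapse can fail. A second optimal threshold applies when only one sample per anchor is accurate. These are worst-case statements about embeddings, and they do not say which errors and edge lengths gradient descent reaches for a given encoder. That question remains open, as does the effect of increasing the sparsity before the anchors have merged.

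\end{document}
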